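\documentclass[a4paper,10pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}

\title{\LARGE\bf A short proof of a corrected finite-time stability theorem for stochastic nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper re-examines a theorem of Zhang and Yao, according to which a Lyapunov inequality $\LL V\le\mu(t)V^\kappa$, with $0<\kappa<1$ and $\mu$ a uniformly asymptotically stable function (UASF), implies finite-time stability in probability. Firstly, a scalar example shows that the theorem is false as stated. Secondly, for solutions that stay at the origin after reaching it, a single supermartingale gives both estimates in the original proof, with the same constants, and gives finite-time stability under an integral condition on $\mu$. That condition is necessary for the criterion to be valid when $\mu$ is continuous and $1/2<\kappa<1$. Finally, it can be dropped for systems whose only solution from the origin is zero.
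\end{abstract}

\noindent\emph{Keywords.} Stochastic nonlinear systems; finite-time stability; indefinite Lyapunov inequality; supermartingale; counterexample.

\section{Introduction}

Finite-time stability asks two things of an equilibrium: trajectories must arrive there in finite time, and those that start nearby must remain nearby. For deterministic systems, both follow from a Lyapunov inequality $\dot V\le-cV^\kappa$ with $c>0$ and $0<\kappa<1$ \cite{BB}.

For It\^o systems, \cite{YKMY} gave the corresponding criterion $\LL V\le-cV^\kappa$ assuming a unique solution, and \cite{YYK} treated weak solutions and more general inequalities. In the study of asymptotic stability, \cite{ZE,Z} replaced constant decay rates by rates that may change sign. Zhang and Yao joined these two lines of work. Their main result \cite[Theorem 1]{ZY} asserts that $-c$ can be replaced by any UASF $\mu(t)$, assuming only that solutions exist.

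That assertion cannot be proved at its stated strength, because it is false. The equation $dx=3(1-t)x^{1/3}dt$ satisfies its hypotheses, yet $|x(1)|>1$ whenever $x(0)\ne0$ (Example 1). We prove the following results in its place. As in the proof in \cite{ZY}, solutions are taken to stay at the origin once they reach it.
\begin{itemize}
\item Theorem \ref{main} gives the settling-time bound and the probability bound of \cite{ZY} under the original hypotheses. It gives finite-time stability under condition \eqref{test} on $\mu$, which holds, for instance, if $\mu$ is continuous and negative at the initial time.
\item Theorem \ref{unique} gives finite-time stability for every UASF, provided that zero is the only solution starting at the origin.
\item Theorem \ref{sharp} gives a counterexample for every continuous UASF that violates \eqref{test} and every $\kappa\in(1/2,1)$. So Theorem \ref{main} covers every continuous $\mu$ for which the original assertion holds for all systems and exponents.
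\end{itemize}

The proof of Theorem \ref{main} rests on It\^o's formula, Fatou's lemma and optional stopping. One supermartingale replaces the exit-time lemma \cite[Lemma 4]{ZY} and the separate Dynkin estimates for attraction and stability. The passage to $V^{1-\kappa}$, the localization to annuli and the resulting settling-time computation are taken from \cite{YYK,ZY}. Proving stability by supermartingales is classical \cite{K}, and \cite{YYK} does so with $V$ itself when $\LL V\le0$. To our knowledge, the counterexamples and condition \eqref{test} have not appeared before.

Section 2 fixes the setting and gives the basic counterexample. Section 3 proves the stability theorems, and Section 4 proves the converse. Section 5 revisits an example from \cite{ZY}, and Section 6 concludes.

{\bfseries Notations:} $|x|$ is the Euclidean norm on $\RR^r$, $s\wedge t=\min\{s,t\}$, $s^+=\max\{s,0\}$ and $\inf\emptyset=\infty$. We write $E[X;A]$ for the integral of $X$ over an event $A$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. A $C^{1,2}$ function is $C^1$ in $t$ and $C^2$ in $x$.

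\section{Preliminaries}

We study the It\^o system
\begin{equation}\label{sys}
dx(t)=f(t,x(t))\,dt+g(t,x(t))\,dW(t),\qquad x(t_0)=x_0\in\RR^r,
\end{equation}
where $W$ is a standard Wiener process and $f,g$ are continuous with $f(t,0)=0$ and $g(t,0)=0$. Its generator is $\LL V=V_t+V_xf+\frac12\mathrm{Tr}(g^TV_{xx}g)$.

A \emph{solution} is a continuous weak or strong solution on $[t_0,\infty)$, and its \emph{settling time} is $\rho=\inf\{t\ge t_0:x(t)=0\}$. It is \emph{absorbed} if $x(t)=0$ for $t\ge\rho$. Absorption is used in \cite[equation (19)]{ZY} and is part of the definition of finite-time stability in \cite{YYK}. If $x$ is a solution, then so is $x(\cdot\wedge\rho)$. Hence a solution that is unique, pathwise or in law, is absorbed.

\begin{definition}[\cite{YKMY,ZY}]\label{def}
The trivial solution of \eqref{sys} is finite-time stable in probability if solutions exist and
\begin{itemize}
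\item[(i)] $P\{\rho<\infty\}=1$ for every solution with $x_0\ne0$;
\item[(ii)] for all $\varepsilon\in(0,1)$ and $R>0$ there is $\delta>0$ such that every absorbed solution with $|x_0|<\delta$ satisfies $P\{|x(t)|<R\text{ for all }t\ge t_0\}\ge1-\varepsilon$.
\end{itemize}
\end{definition}

We use the integral description of a UASF given in \cite[Remark 3]{ZY}.

\begin{definition}
A locally integrable function $\mu$ is a UASF if, for some $c_\mu>0$ and $d_\mu\ge0$,
\begin{equation}\label{uasf}
M(t):=\int_{t_0}^t\mu(s)\,ds\le d_\mu-c_\mu(t-t_0),\qquad t\ge t_0.
\end{equation}
\end{definition}

Theorem 1 of \cite{ZY} claims finite-time stability in probability under the following hypothesis alone.

\medskip\noindent\textbf{H}: System \eqref{sys} has a solution for each $x_0$, and there are $V\in C^{1,2}$, $\underline\gamma,\bar\gamma\in\mathcal K_\infty$, a UASF $\mu$ and $\kappa\in(0,1)$ with
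\[
\underline\gamma(|x|)\le V(t,x)\le\bar\gamma(|x|),\qquad \LL V(t,x)\le\mu(t)V(t,x)^\kappa .
\]

\noindent\textbf{Example 1.} Let $t_0=0$ and $dx=3(1-t)x^{1/3}dt$. For $V=x^2$ we have $\LL V=\mu V^{2/3}$ with $\mu(t)=6(1-t)$, and $M(t)=6t-3t^2\le12-6t$. For $x_0\ne0$ the solution satisfies
\[
|x(t)|^{2/3}=\bigl(|x_0|^{2/3}+2t-t^2\bigr)^+ .
\]
It is unique, because the drift is smooth away from the origin, the origin is reached after time $2$, and $x^2$ cannot increase after time $1$. Thus \textbf{H} holds, but $|x(1)|>1$ for every $x_0\ne0$. Property (ii) fails for $R=1$, with or without the absorption convention.

\begin{remark}\label{gap}
The proof in \cite{ZY} ends by choosing
\[
\delta=\bar\gamma^{-1}\Bigl(\bigl[\varepsilon\underline\gamma(R)^{1-\kappa}-(1-\kappa)d_\mu\bigr]^{1/(1-\kappa)}\Bigr).
\]
If $d_\mu>0$, the bracket is negative for small $R$, so no admissible $\delta$ is obtained.
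\end{remark}

Theorems \ref{unique} and \ref{sharp} use four textbook facts; see \cite[Chapter IV]{IW} and \cite[Sections 2.4, 5.2 and 5.4]{KS}. Theorem \ref{main} uses none of them.
\begin{itemize}
\item[\textbf{F1}] (Kolmogorov) Continuous processes with uniformly bounded initial values have tight laws if, on each bounded interval, they satisfy $E|X(t)-X(s)|^4\le C|t-s|^2$ with a common $C$.
\item[\textbf{F2}] (Stroock--Varadhan) If $\varphi(x(t))-\int_{t_0}^t\LL\varphi(s,x(s))ds$ is a martingale under a law on continuous paths, for every compactly supported $\varphi\in C^2(\RR^r)$, then that law is the law of a weak solution.
\item[\textbf{F3}] (Skorokhod) Continuous coefficients of linear growth in $x$, locally uniformly in $t$, admit a weak solution on $[t_0,\infty)$.
\item[\textbf{F4}] (Yamada--Watanabe) Suppose that, on an open interval and locally uniformly in $t$, a scalar equation has locally Lipschitz drift and a locally $\frac12$-H\"older diffusion coefficient. Then its solutions are pathwise unique until they leave that interval.
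\end{itemize}

\section{Finite-time stability theorems}

In this section \textbf{H} is in force, and $x$ is an absorbed solution with $x_0\ne0$. Put
\[
p=1-\kappa,\qquad Y(t)=\frac{V(t,x(t))^p}{p},\qquad y=Y(t_0)\le\frac{\bar\gamma(|x_0|)^p}{p}.
\]

\begin{lemma}\label{super}
The process $Z(t)=Y(t\wedge\rho)-M(t\wedge\rho)$ is a continuous supermartingale. In particular, every bounded stopping time $\tau\le\rho$ satisfies
\begin{equation}\label{key}
0\le EY(\tau)\le y+EM(\tau).
\end{equation}
\end{lemma}

\begin{proof}
For $x\ne0$,
\[
\LL(V^p/p)=V^{-\kappa}\LL V-\tfrac\kappa2V^{-\kappa-1}|V_xg|^2\le\mu(t).
\]
Let $\tau_k$ be the exit time from $\{1/k<|x|<k\}$. By It\^o's formula $Z(t\wedge\tau_k)$ is a supermartingale, since its stochastic integrand is bounded on bounded time intervals. Continuity of the paths gives $\tau_k\uparrow\rho$. As $Z\ge-d_\mu$, the conditional Fatou lemma shows that $Z$ is a supermartingale. Optional stopping gives \eqref{key}.
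\end{proof}

Example 1 fails because $M$ rises before it falls. To measure this, define
\[
b(t)=\max_{t_0\le s\le t}M(s),\qquad m(h)=\sup\{-M(t):b(t)\le h\}\in[0,\infty],\quad h\ge0.
\]
So $m(h)$ is the depth that $M$ reaches before it first exceeds $h$, and $m$ is nondecreasing.

\begin{theorem}\label{main}
Assume \textbf{H}. Every absorbed solution with $x_0\ne0$ satisfies
\begin{gather}
E\rho\le t_0+\frac{d_\mu}{c_\mu}+\frac{\bar\gamma(|x_0|)^{1-\kappa}}{c_\mu(1-\kappa)},\label{time}\\
P\{|x(t)|\ge R\text{ for some }t\ge t_0\}\le\frac{\bar\gamma(|x_0|)^{1-\kappa}+(1-\kappa)d_\mu}{\underline\gamma(R)^{1-\kappa}},\qquad R>0.\label{bound}
\end{gather}
If in addition
\begin{equation}\label{test}
\int_0^\eta\frac{m(h)}{h^2}\,dh=\infty\qquad\text{for every }\eta>0,
\end{equation}
then the trivial solution is finite-time stable in probability.
\end{theorem}

\begin{proof}
Taking $\tau=t\wedge\rho$ in \eqref{key} and using \eqref{uasf} gives $c_\mu E(t\wedge\rho-t_0)\le y+d_\mu$. Letting $t\to\infty$ proves \eqref{time}, and with it property (i).

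Let $\sigma=\inf\{t\ge t_0:|x(t)|\ge R\}$, $\theta=\sigma\wedge\rho$ and $a=\underline\gamma(R)^p/p$. On $\{\sigma<\infty\}$, absorption gives $\theta=\sigma$, so $Y(\theta)\ge a$. Taking $\tau=T\wedge\theta$ in \eqref{key} therefore gives
\begin{equation}\label{exit}
aP\{\sigma\le T\}\le y+b(T).
\end{equation}
Since $b\le d_\mu$, letting $T\to\infty$ proves \eqref{bound}.

Now assume \eqref{test}, fix $\eta>0$ and let $y<\eta$. If $b$ never reaches $\eta$, then \eqref{exit} gives $P\{\sigma<\infty\}\le2\eta/a$. Otherwise choose $T$ with $b(T)=\eta$. Let $h<\eta$, and consider any $t$ with $b(t)\le h$ and $M(t)\le0$. Then $t<T$, and \eqref{key} with $\tau=t\wedge\theta$ yields
\[
-M(t)P\{\theta>T\}\le-M(t)P\{\theta>t\}\le y+E[M(\theta);\theta\le t]\le y+E[b(\theta);b(\theta)\le h].
\]
Take the supremum over these $t$, divide by $h^2$ and integrate over $y<h<\eta$. Since $u\int_u^\infty h^{-2}dh=1$ for $u>0$, each of the two terms on the right contributes at most $1$. Thus
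\[
P\{\theta>T\}\int_y^\eta\frac{m(h)}{h^2}\,dh\le2 .
\]
By \eqref{test}, $P\{\theta>T\}\le\eta$ once $|x_0|$ is below a threshold that does not depend on the solution. Then \eqref{exit} gives
\[
P\{\sigma<\infty\}\le P\{\sigma\le T\}+P\{\theta>T\}\le2\eta/a+\eta .
\]
As $\eta$ is arbitrary, property (ii) follows.
\end{proof}

\begin{remark}\label{easy}
(i) Whenever the bracket in Remark \ref{gap} is positive, \eqref{bound} shows that the $\delta$ of \cite{ZY} works. The bound \eqref{time} is \cite[equation (17)]{ZY}.

(ii) Condition \eqref{test} holds if $M$ takes a negative value before it takes any positive one, for then $m(0)>0$. This covers $d_\mu=0$, and every continuous UASF with $\mu(t_0)<0$, however often it changes sign later. The condition fails if $\mu$ is continuous and $\mu(t_0)>0$, for then $m$ vanishes near $0$.
\end{remark}

The missing assumption can also be placed on the system instead of on $\mu$.

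\begin{theorem}\label{unique}
Assume \textbf{H}, and suppose that $x\equiv0$ is the only weak solution of \eqref{sys} with $x_0=0$, absorbed or not. Then the trivial solution is finite-time stable in probability.
\end{theorem}

\begin{proof}
Property (i) follows from \eqref{time}. Keep $\sigma,\theta,a$ as above. By \eqref{uasf}, $M$ attains its maximum at some time $T$. Let $0<R'<R$ and $A=\{\sup_{t\le T}|x(t)|<R'\}$. For $t\ge T$, apply optional stopping to $Z$ between $T$ and $t\wedge\theta$ on the event $A'=A\cap\{\rho>T\}$. Since $M(t\wedge\theta)\le M(T)$,
\[
aP(A\cap\{\sigma\le t\})\le E[Y(t\wedge\theta);A']\le E[Y(T);A']\le\bar\gamma(R')^p/p .
\]
Hence $P\{\sigma<\infty\}\le P(A^c)+(\bar\gamma(R')/\underline\gamma(R))^p$. As $R'$ is arbitrary, it suffices to show that $P(A^c)\to0$ along every sequence $x^n$ of absorbed solutions whose initial values tend to $0$.

This is the usual compactness argument for continuous dependence. Stopped on leaving a fixed ball, the $x^n$ have uniformly bounded coefficients on bounded time intervals. They are then tight, by the Burkholder--Davis--Gundy inequality and \textbf{F1}. By \eqref{bound}, the probability of leaving a large ball is uniformly small, so the $x^n$ themselves are tight. For each $t$, the expression in \textbf{F2} is a bounded continuous function of the path, so its martingale property passes to weak limits. Every limit point is therefore the law of a weak solution starting at $0$, which is the zero process. Thus $\sup_{t\le T}|x^n(t)|\to0$ in probability.
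\end{proof}

\begin{remark}
If solutions are unique for all initial values, they are all absorbed, and Theorem \ref{unique} needs no convention. In Theorem \ref{main}, however, absorption cannot be omitted. Suppose that $\mu$ is continuous and positive on some $[s_1,s_2]$. From every $x_0>0$, the equation $dx=\frac12\mu x^{1/3}dt$ has a solution with $x(s_2)^{2/3}\ge\frac13\int_{s_1}^{s_2}\mu$, which leaves the origin at time $s_1$ if it has already arrived there.
\end{remark}

\section{Finite-time instability theorem}

This section shows that \eqref{test} cannot be weakened for continuous $\mu$. It is not used in Section 3. We add noise near successive peaks of $M$, so that with high probability $Y$ gains enough to survive the next trough.

\begin{theorem}\label{sharp}
Let $\mu$ be a continuous UASF for which \eqref{test} fails, and let $\kappa\in(1/2,1)$. Then some scalar system \eqref{sys} satisfies \textbf{H} with $V=x^2$ and these $\mu,\kappa$, has pathwise unique absorbed solutions, and violates property (ii) of Definition \ref{def}.
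\end{theorem}

\begin{proof}
Firstly, we construct the system. Choose $\eta>0$ with $\int_0^\eta m(h)h^{-2}dh<\infty$. Since $m(h)=\infty$ for $h\ge\max M$, we have $\max M\ge\eta$. For $n\ge0$ let $h_n=2^{-n}\eta$, and let $T_n$ be the first time at which $M=h_n$. For $n\ge2$ put $z_n=m(h_{n-1})+h_n^2$. Because $\int_{h_n}^{2h_n}m(h)h^{-2}dh\ge m(h_n)/(2h_n)$, we have $\sum z_n/h_n<\infty$ and $z_n\downarrow0$.

Let $p=1-\kappa$, $\nu=\kappa/(2p)$ and $L=\max\{1,\nu,\max_{[t_0,T_0]}|\mu|\}$. Fix $N\ge1$ with
\begin{equation}\label{sum}
\sum_{n>N}64Lz_n/h_n\le\tfrac12 .
\end{equation}
Put $S_n=T_n-h_n/(4L)$. Since $T_n-T_{n+1}\ge h_n/(2L)$, we have $T_{n+1}<S_n$. Also $3h_n/4\le M\le h_n$ on $[S_n,T_n]$. Let $w_n$ be the tent function of height $1$ supported on $[S_n,T_n]$, so that $\int w_n=h_n/(8L)$. Define
\[
q(t,u)=\sum_{n>N}w_n(t)\min\{u,(M(t)+z_n-u)^+\},\qquad u\ge0.
\]
The terms have disjoint supports and tend uniformly to $0$. Hence $q$ is continuous and $1$-Lipschitz in $u$, and $0\le q\le u$. Set $f(t,0)=g(t,0)=0$ and, for $x\ne0$,
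\[
g(t,x)=\tfrac12|x|^{2\kappa-1}\sqrt{q(t,|x|^{2p}/p)},\qquad
f(t,x)=\frac{\mu(t)|x|^{2\kappa}-g(t,x)^2}{2x}.
\]
We have $g^2\le|x|^{2\kappa}/(4p)$ and $1/2<\kappa<1$, so $f$ and $g$ are continuous and \textbf{F3} applies. For $V=x^2$ we get $\LL V=2xf+g^2=\mu V^\kappa$. Thus \textbf{H} holds. By \textbf{F4}, solutions are pathwise unique up to $\rho$. For $x_0>0$ and $t<\rho$, It\^o's formula gives, with $Y=x^{2p}/p$ and $Z=Y-M$,
\begin{equation}\label{dZ}
dZ=-\nu\,\frac{q(t,Y)}{Y}\,dt+\sqrt{q(t,Y)}\,dW .
\end{equation}

Secondly, we estimate the events $A_n=\{\rho>S_n,\ Z(S_n)\ge0\}$. For $n>N$ and a stopping time $\tau\le T_n$, almost surely
\begin{equation}\label{safe}
\tau<\rho\ \text{ and }\ Z(\tau)\ge z_n\quad\Longrightarrow\quad A_{n-1}\text{ occurs}.
\end{equation}
Indeed, on $[\tau,S_{n-1}]$ the path $M(t)+Z(\tau)$ is at least $z_n-m(h_{n-1})>0$. The function $q$ vanishes along it, since only indices $k\ge n$ are active and $z_k\le z_n$. By \eqref{dZ} and pathwise uniqueness, $Y$ follows this path.

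Put $D=z_n-Z$. By \eqref{safe}, to bound $P(A_n\setminus A_{n-1})$ we may work on $A_n\cap\{D(S_n)>0\}$. There $D(S_n)\le z_n<h_n/4$. Let $\tau$ be the first time in $[S_n,T_n]$ at which $D\notin(0,h_n/4)$, or $T_n$ if there is none. On $[S_n,\tau]$ we have $Y=M+z_n-D\ge h_n/2>D$, so $\tau<\rho$ and $q=w_nD$.

We use the exponential test function familiar from extinction of Feller's branching diffusion. For $S_n\le t<T_n$ let $\lambda(t)=4/\int_t^{T_n}w_n$. Then $\lambda'=w_n\lambda^2/4$, and $\lambda$ increases from $32L/h_n$ to $\infty$. By \eqref{dZ}, the drift of $e^{-\lambda D}$ before $\tau$ is
\[
e^{-\lambda D}\lambda w_nD\Bigl(\frac\lambda4-\frac\nu Y\Bigr)\ge0 .
\]
Hence $1-e^{-\lambda D}$, stopped at $\tau$, is a nonnegative supermartingale on $[S_n,T_n)$ with initial value at most $32Lz_n/h_n$. If $D(\tau)>0$, then $D(\tau)=h_n/4$ or $\tau=T_n$, so its limit as $t\uparrow T_n$ is at least $1-e^{-8}>1/2$. If $D(\tau)=0$, then \eqref{safe} applies. Fatou's lemma now gives
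\begin{equation}\label{step}
P(A_n\setminus A_{n-1})\le64Lz_n/h_n .
\end{equation}

Finally, let $x_0>0$ be arbitrary. For large $n$ we have $Z(t_0)\ge z_{n+1}$, so $P(A_n)=1$ by \eqref{safe}. Then \eqref{sum} and \eqref{step} give $P(A_N)\ge1/2$. On $A_N$,
\[
x(S_N)^{2p}=pY(S_N)\ge pM(S_N)\ge3ph_N/4 .
\]
Since $N$ does not depend on $x_0$, property (ii) fails.
\end{proof}

\section{An example}

\textbf{Example 2.} Example 1 of \cite{ZY} is the system
\[
dx=\tfrac12\bigl(\mu(t)x^{1/3}-x\bigr)dt+x\cos x\,dW,\qquad\mu(t)=\frac2{1+t}-|\sin2t| .
\]
For $V=x^2$ we have $\LL V=\mu V^{2/3}-x^2\sin^2x$, and \textbf{H} holds for every $t_0\ge0$. Its stability depends on the initial time.

If $t_0=3\pi/4$, then $\mu(t_0)<0$. By Theorem \ref{main} and Remark \ref{easy}, the trivial solution is finite-time stable in the sense of Definition \ref{def}, although $\LL V$ takes both signs at arbitrarily late times.

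If $t_0=0$, it is not. Let $x_0>0$ and $u=x^{2/3}$. Before $\rho$,
\[
du=\bigl(\tfrac13\mu-\tfrac13u-\tfrac19u\cos^2x\bigr)dt+u\,dK,\qquad K(t)=\tfrac23\int_0^t\cos x\,dW .
\]
Variation of constants gives
\[
u(t)=\Phi(t)\Bigl(u(0)+\frac13\int_0^t\frac{\mu(s)}{\Phi(s)}ds\Bigr),\qquad
\Phi(t)=\exp\Bigl(K(t)-\frac13\int_0^t(1+\cos^2x)\,ds\Bigr).
\]
On $[0,1/4]$ we have $\mu>1$, so $\rho>1/4$. Since $EK(1/4)^2\le1/9$, Doob's inequality shows that $|K|<1$ throughout $[0,1/4]$ with probability at least $8/9$. On that event, $\Phi(1/4)/\Phi(s)\ge e^{-3}$ for $s\le1/4$. Therefore
\[
P\{x(1/4)^{2/3}\ge e^{-3}/12\}\ge8/9\qquad\text{for every }x_0>0,
\]
and property (ii) fails.

\section{Conclusions}

Under hypothesis \textbf{H}, the settling time has finite mean and absorbed solutions are bounded in probability, but the origin need not be stable. For absorbed solutions, stability holds under \eqref{test}, and also when zero is the only solution from the origin. The supermartingale of Lemma \ref{super} underlies each of these positive results. For continuous $\mu$ and $1/2<\kappa<1$, no weaker condition on $\mu$ alone can replace \eqref{test}.

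\end{document}
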